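# The Law of the Returned Arm: Exact Limits for the Regret of Sequential Halving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform $\epsilon$-error bounds control the distribution of the arm returned by Sequential Halving (SH) from one side and up to logarithmic factors. We ask what this distribution is, and answer for a bracket of $n$ arms drawn from a Polynomial($\alpha$) reservoir, with Gaussian noise and budget $T$. The key is an exact description of a run of SH as a deterministic recursion driven by independent Beta variables. For $\alpha>1/2$ and $n\le T/\log_2n\ll n^{2\alpha}$, the regret divided by $\sqrt{\log_2(n)/T}$ converges, with all moments, to a law that depends on $\alpha$ alone. Its upper tail is $\exp(-(1+o(1))z^2/(2\log_2z))$, which gives the sample complexity of SH with every logarithm and the leading constant. For $\alpha\le1/2$ the limit is Weibull, and at $\alpha=1/2$ an iterated logarithm appears. We also show that geometric budget schedules can remove the logarithm from the simple regret, but only by making the tail heavier.

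## 1 Introduction

In fixed-budget pure exploration, a learner spends $T$ pulls on $n$ arms and then returns an arm $J$. A pull of arm $i$ gives $\mu^*-\Delta_i$ plus standard Gaussian noise, where $\Delta_i\ge0$ is the gap of the arm. Two common performance measures are the simple regret $\mathrm{SReg}_T=\mathbb E\Delta_J$ and the $\epsilon$-error probability
$$\mathbb P(\Delta_J>\epsilon).$$
Viewed as a function of $\epsilon$, the latter is the distribution of the regret.

Zhao et al. (2023) proposed to study this whole function, following a suggestion of Lattimore and Szepesvári (2020). They bounded it for Sequential Halving (Karnin et al., 2013) and for Bracketing SH, which runs SH on random subsamples of the arms called brackets. Their main example is the Polynomial($\alpha$) instance, in which a fraction $x^{1/\alpha}$ of the arms has gap at most $x$. For $\alpha>1/2$ they obtain the bound $\exp(-\tilde\Theta(\epsilon^2T))$.

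Such a bound leaves the distribution undetermined. Does the regret of SH have a limit law? Which of the hidden logarithms belong to the algorithm, and which to the analysis? To our knowledge, no limit law for the regret of SH was known. We make three contributions.

First, we find the limit law on a random bracket when $\alpha>1/2$ (Theorem 1). The survivors settle into a self-similar shape, in which an arm with gap zero passes a stage with probability $2^{1/(2\alpha)-1}$. The final stages, which hold few arms, perturb this shape randomly and produce the limit law.

Second, we find the tail of this law (Theorem 2). It shows that the sample complexity of SH is
$$(1+o(1))\,\frac{\log_2n}{\epsilon^2}\,\ln\frac1\delta\,\log_2\ln\frac1\delta ,$$
where first $T\to\infty$ and then $\delta\to0$.

Third, we describe the transition at $\alpha=1/2$ (Theorem 3). Table 1 compares our results with the explicit bound of Aziz et al. (2018).

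| | Earlier upper bound on $\Delta_J$ | $\mathrm{SReg}_T$ up to $1+o(1)$ (ours) | Limit law (ours) |
|---|---|---|---|
| $\alpha>\frac12$ | $\log T\sqrt{\frac{\log\log T}{T}}$ | $\mathbb E[Z]\sqrt{\frac{\log_2T}{T}}$ | $Z$ of Theorem 1 |
| $\alpha=\frac12$ | $\log T\sqrt{\frac{\log\log T}{T}}$ | $\sqrt{\frac{\pi\log_2T\,\ln\ln T}{T}}$ | Rayleigh |
| $\alpha<\frac12$ | $\big(\frac{\log^2T\log\log T}{T}\big)^{\alpha}$ | $\Gamma(1+\alpha)\big(\frac{\log_2T}{pT}\big)^{\alpha}$ | Weibull |

*Table 1. SH on a Polynomial($\alpha$) bracket with $T=n\log_2n$. The earlier bounds are at constant confidence and omit constants. The constant $p\in(0,1)$ is given in Theorem 3.*

Our results concern independently drawn arms, which includes brackets of the deterministic Polynomial($\alpha$) instance in the data-poor regime (Corollary 1). We do not treat SH run on that entire deterministic instance. Related work and all proofs are in the appendix.

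## 2 Preliminaries

**Brackets.** The gaps of the $n$ arms are i.i.d. with distribution function $F$ on $[0,1]$, so regret is measured from the top of the reservoir. We assume that
$$F(x)/x^\beta\to\lambda\in(0,\infty)\quad\text{as }x\downarrow0,\qquad\text{where }\beta=1/\alpha>0 .$$
The Polynomial($\alpha$) reservoir is $F(x)=x^\beta$.

**Sequential Halving.** Let $n=2^K$. We number the stages backwards, $j=K,\dots,1$. Stage $j$ pulls each of the $2^j$ surviving arms $t_j$ times and keeps the half with the larger empirical means in that stage. We allow any geometric schedule $t_j=t\gamma^{K-j}$, where $\gamma>1$ is fixed and $t\ge1$ may depend on $K$. The empirical means have variance exactly $1/t_j$. If $t_j$ is not an integer, this can be arranged by rounding up and adding independent noise.

For $0\le j\le K$, put
$$r=\sqrt\gamma,\qquad \sigma_j=t_j^{-1/2}=\sigma r^j,\qquad \omega=r^\beta/2 .$$
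Standard SH is the case $\gamma=2$, where $T=Knt$ and $\sigma=\sqrt{\log_2(n)/T}$. In that case $\omega<1$ exactly when $\alpha>1/2$.

The *empirical gap* of an arm is $\mu^*$ minus its empirical mean. The *threshold* $c_j$ is the smallest empirical gap among the arms rejected in stage $j$, divided by $\sigma_j$.

**Notations.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The positive and negative parts of $c$ are $c^+$ and $c^-$. The letter $C$ denotes a positive constant that depends only on $F$ and $\gamma$ and may change between uses. Subscripts mark further dependence.

## 3 The Law of the Returned Arm

Our starting point holds exactly, for every $n$ and every $F$.

**Lemma 1.** *Put $\nu_K=F$ and define, for $j=K,\dots,1$,*
$$U_j=\int\Phi(c_j-x/\sigma_j)\,\nu_j(dx),\qquad \nu_{j-1}(dx)=\frac{\Phi(c_j-x/\sigma_j)}{U_j}\,\nu_j(dx).\tag{1}$$
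*Then $U_1,\dots,U_K$ are independent, with $U_j\sim\mathrm{Beta}(2^{j-1}+1,2^{j-1})$. Given $c_{j+1},\dots,c_K$, the gaps of the arms entering stage $j$, listed in random order, are i.i.d. with law $\nu_j$. Given all thresholds, $\Delta_J$ has law $\nu_0$.*

The proof is in Appendix B.1. The first equation in (1) can be solved uniquely for $c_j$. The thresholds are therefore deterministic functions of Beta variables whose laws do not involve $F$, $T$ or $n$. From now on, $U=(U_j)_{j\ge1}$ is one infinite independent sequence with these laws, used for every $K$.

**Theorem 1.** *Suppose $\omega<1$.*

*(a) Almost surely, exactly one bounded sequence $(c_j)_{j\ge1}$ satisfies*
$$\int_0^\infty\Phi(c_j-y)\,h_j(y)\,y^{\beta-1}dy=U_j\int_0^\infty h_j(y)\,y^{\beta-1}dy\quad\text{for all }j\ge1,\tag{2}$$
*where*
$$h_j(y)=\prod_{i\ge1}\frac{\Phi(c_{j+i}-r^{-i}y)}{\Phi(c_{j+i})}.$$
*This sequence converges to $c^*=\Phi^{-1}(\omega)$ as $j\to\infty$.*

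*(b) Given $U$, let $Z$ have density proportional to $z^{\beta-1}h_0(z)$ on $(0,\infty)$. If $K\to\infty$ and $n\sigma^\beta\to\infty$, then $\Delta_J/\sigma$ converges to $Z$ in distribution and with all moments. In particular, $\mathrm{SReg}_T\sim\sigma\,\mathbb EZ$.*

The proof is in Appendix B.3. The law of $Z$ depends only on $\alpha$ and $\gamma$. The condition $n\sigma^\beta\to\infty$ says that many arms lie within the final noise level. It is automatic for fixed $t$, and for standard SH it reads $T\ll n^{2\alpha}\log n$.

**The value of $c^*$.** Suppose the survivors keep their shape in units of the noise. Their gaps then shrink by a factor $r$ per stage, so the share of arms below a fixed tiny gap grows by a factor $r^\beta$. Selection multiplies this share by $2\Phi(c)$, which forces $\Phi(c)=\omega$. For standard SH on uniformly distributed means, an arm with gap zero thus passes each middle stage with probability close to $1/\sqrt2$.

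**The size of the bracket.** For standard SH, all brackets between roughly $T^{1/(2\alpha)}$ and $T/\log_2T$ arms give the same limit law, apart from the scale factor $\sqrt{\log_2n}$. The largest bracket is therefore worse than the smallest of these by a factor $\sqrt{2\alpha}$.

The theorem transfers to the instance of Zhao et al. (2023), which has $N$ arms with gaps $\Delta_1=0$ and $\Delta_i=(i/N)^\alpha$ for $i\ge2$.

**Corollary 1.** *Let $\alpha>1/2$ and $N\ge T$. Draw the bracket from this instance with replacement, and treat repeated draws as distinct arms. Under the conditions of Theorem 1(b), $\Delta_J/\sigma$ converges to $Z$ in distribution.*

The proof is in Appendix B.4.

### 3.1 The $\epsilon$-Error Probability

Theorem 1 gives $\mathbb P(\Delta_J>z\sigma)\to\mathbb P(Z>z)$ for every $z$. We now determine both ends of this function.

**Theorem 2.** *Suppose $\omega<1$. As $z\to\infty$,*
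$$-\ln\mathbb P(Z>z)=\begin{cases}\Theta(z^2),&\gamma<2,\\[2pt](1+o(1))\,\dfrac{z^2}{2\log_2z},&\gamma=2,\\[6pt]\Theta\big(z^{2/\log_2\gamma}\big),&\gamma>2.\end{cases}$$
*As $z\to0$, the ratio $\mathbb P(Z\le z)/z^\beta$ has a finite positive limit.*

The proof is in Appendix B.5. Since $Z$ has a positive density, the quantiles of $\Delta_J/\sigma$ converge. Inverting the tail gives the following.

**Corollary 2.** *Let $\epsilon_\delta$ be the $(1-\delta)$-quantile of $\Delta_J$ for standard SH. Under the conditions of Theorem 1(b),*
$$\lim_{\delta\to0}\ \lim_{K\to\infty}\ \frac{T\epsilon_\delta^2}{\log_2n\cdot\ln(1/\delta)\cdot\log_2\ln(1/\delta)}=1 .$$

**Implications for $\gamma=2$.** The leading constant does not depend on $\alpha$. The regret is not sub-Gaussian on its natural scale, so no bound of the form $C\exp(-\epsilon^2T/(C\log n))$ holds for SH on these brackets.

**Implications for $\gamma\ne2$.** For $2<\gamma<4^\alpha$ we have $\sigma^2\sim2/((\gamma-2)T)$. The simple regret then has order $T^{-1/2}$, the minimax order of Carpentier and Valko (2015). However, the sample complexity becomes $\Theta(\epsilon^{-2}(\ln\frac1\delta)^{\log_2\gamma})$, in the same order of limits as above. For $\gamma<2$ the tail is Gaussian, but $\sigma^2$ has order $n^{1-\log_2\gamma}/T$. Among these schedules, only the standard one loses neither a power of $n$ nor a power of $\ln(1/\delta)$.

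## 4 The Transition at $\alpha=1/2$

For standard SH, $c^*\to\infty$ as $\alpha\downarrow1/2$, and the self-similar shape disappears. The returned arm then behaves like the best of $M$ independent draws from the reservoir, for an effective size $M\le n$.

**Theorem 3.** *Let $F(x)=x^\beta$, $\gamma=2$ and $K\to\infty$. Define $M$ as follows.*

1. *If $\alpha>1/2$ and $n\sigma^\beta\to0$, or if $\alpha<1/2$ and $t\to\infty$, let $M=n$.*
2. *If $\alpha<1/2$ and $t$ is fixed, let $M=pn$ with $p=\prod_{k\ge0}\Phi(\bar c_k)\in(0,1)$. Here $\bar c_0,\bar c_1,\dots$ are the successive thresholds that (1) produces, starting from the first stage, when every $U_j$ equals $1/2$.*
3. *If $\alpha=1/2$, let $M=\min\{n,\ T/(4K\ln K)\}$.*

*Then $\mathbb P(M^\alpha\Delta_J>z)\to\exp(-z^\beta)$ for every $z\ge0$, and all moments converge. In particular, $\mathrm{SReg}_T\sim\Gamma(1+\alpha)M^{-\alpha}$.*

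The proof is in Appendix C. At $\alpha=1/2$, the thresholds of an oversized bracket drift up to $\sqrt{2\ln K}$, the level at which a near-optimal arm can survive about $K$ stages. This drift produces the iterated logarithm.

## 5 Conclusion

The regret distribution of SH on a polynomial bracket can be determined exactly in the limit, including its tail and its change of type at $\alpha=1/2$. Several cases remain open. We have not treated the boundary where $n\sigma^\beta$ tends to a positive constant, nor SH on the full deterministic instance, where Lemma 1 does not apply. If samples are reused between stages, an analogue of Lemma 1 holds, but the state must include each arm's running mean. It would also be interesting to find the law of Bracketing SH, whose comparison across brackets adds one more selection step.

## References

- M. Aziz, K. Jamieson, J. Aslam. Pure-exploration for infinite-armed bandits with general arm reservoirs. arXiv:1811.06149, 2018.
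- A. Carpentier, M. Valko. Simple regret for infinitely many armed bandits. ICML, 2015.
- H. David, H. Nagaraja. *Order Statistics*, 3rd ed. Wiley, 2003.
- C. Desmarais, E. Schertzer, Z. Talyigás. $K$-branching random walk with noisy selection: large population limits and phase transitions. arXiv:2509.26254, 2025.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley, 1968.
- X.-Y. Gong, M. Sellke. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995, 2023.
- O. Grossman, D. Moshkovitz. Amplification and derandomization without slowdown. FOCS, 2016.
- K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. On finding the largest mean among many. arXiv preprint, 2013.
- Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.
- J. Katz-Samuels, K. Jamieson. The true sample complexity of identifying good arms. AISTATS, 2020.
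- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. JMLR, 2018.
- E. Pilliat. Adaptive algorithms for infinitely many-armed bandits: a unified framework. arXiv:2510.27319, 2025.
- M. Smerlak, A. Youssef. Universal statistics of selected values. arXiv:1612.00843, 2016.
- Y. Zhao, C. Stephens, C. Szepesvári, K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. ICML, 2023.

# Appendix

## A Related Work

**Sequential Halving on many arms.** Besides Zhao et al. (2023), the closest work is Aziz et al. (2018). They view the survivors as an evolving population and show that its marginal distribution improves at each stage. We share this viewpoint. Conditioning on the thresholds is what turns it into the exact recursion (1). Li et al. (2018), Katz-Samuels and Jamieson (2020) and Pilliat (2025) give guarantees, up to logarithmic factors, for algorithms that use brackets of several sizes.

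**Polynomial instances.** The special role of $\alpha=1/2$ is known from the sample complexity of best arm identification (Jamieson et al., 2013) and from minimax simple regret rates (Carpentier and Valko, 2015). Those works determine rates rather than distributions.

**Small error probabilities.** For worst-case reservoirs and fixed $\epsilon$, Gong and Sellke (2023) show that the optimal fixed budget has order $\ln(1/\delta)(\ln\ln(1/\delta))^2$, building on Grossman and Moshkovitz (2016). The idea that errors arise from a slow decline of empirical means over many scales comes from their work. We use it in the lower bound for $\gamma=2$ in Theorem 2.

**Selection dynamics.** Limit shapes under repeated selection are studied by Smerlak and Youssef (2016) and, for branching populations with noisy selection, by Desmarais et al. (2025). In SH there is no reproduction, and the population and the noise both shrink.

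## B The Law of the Returned Arm

### B.1 Proof of Lemma 1

We use downward induction on $j$. Condition on $c_{j+1},\dots,c_K$ and put $N=2^{j-1}$. The $2N$ pairs of true and empirical gaps in stage $j$ are i.i.d. The empirical gap divided by $\sigma_j$ has the continuous, strictly increasing distribution function $c\mapsto\int\Phi(c-x/\sigma_j)\nu_j(dx)$.

Hence $U_j$ is the $(N+1)$-th smallest of $2N$ independent uniform variables. Its law is $\mathrm{Beta}(N+1,N)$ regardless of the conditioning, which gives independence. Given this order statistic, the $N$ pairs below it are i.i.d. from the law of a pair conditioned to lie below it (David and Nagaraja, 2003). Their true gaps therefore have law $\nu_{j-1}$. ∎

### B.2 Auxiliary lemmas

Define
$$G_j=-2^{j-1}\ln\big(4U_j(1-U_j)\big)\ge0,\qquad j_0=\min\Big\{j\ge0:\sum_{i>j}|\ln(2U_i)|\le\tfrac1{10}\Big\}.$$
The event $\{j_0\le j\}$ depends only on $(U_i)_{i>j}$.

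**Lemma 2.** *For every $q<1$, $\sup_j\mathbb Ee^{qG_j}<\infty$. Moreover, $\mathbb P(j_0>j)\le Ce^{-2^j/C}$.*

*Proof.* Let $N=2^{j-1}$. Symmetrizing $\mathrm{Beta}(N+1,N)$ about $1/2$ gives $\mathrm{Beta}(N,N)$, so $4U_j(1-U_j)\sim\mathrm{Beta}(N,1/2)$. Thus
$$\mathbb Ee^{qG_j}=\mathrm B((1-q)N,\tfrac12)/\mathrm B(N,\tfrac12),$$
which is finite and tends to $(1-q)^{-1/2}$.

Since $G_i\ge2^{i-1}(2U_i-1)^2$, we obtain $\mathbb P(|2U_i-1|>x)\le C\exp(-2^{i-2}x^2)$. Apply this with $x=x_0\,2^{-(i-j)/4}$ for a small absolute constant $x_0$, and sum over $i>j$. ∎

Almost surely, then, $j_0<\infty$, $U_j\to1/2$, and $0<\inf U\le\sup U<1$. "Fix $U$" will always mean a sequence with these properties.

For finite $K$ and $0\le j\le K$, define
$$s_{j+1}=\prod_{i=j+1}^K\Phi(c_i),\qquad W_{j+1}=\prod_{i=j+1}^K2U_i,\qquad F_j(y)=\frac{F(\sigma_jy)}{\sigma_j^\beta},$$
$$h_j(y)=\mathbf 1\{\sigma_jy\le1\}\prod_{i=1}^{K-j}\frac{\Phi(c_{j+i}-r^{-i}y)}{\Phi(c_{j+i})},\qquad R_j^\beta=\int h_j\,dF_j,\qquad D_j=\sigma_jR_j .$$
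Let $\pi_j$ be the law of $x/\sigma_j$ under $\nu_j$. Iterating (1) gives $\pi_j=R_j^{-\beta}h_j\,dF_j$ and
$$R_j^\beta=W_{j+1}A_j,\qquad A_j:=\frac{2^j}{n\sigma_j^\beta s_{j+1}},\qquad A_{j-1}=\frac{\omega A_j}{\Phi(c_j)},\qquad D_{j-1}^\beta=\frac{U_j}{\Phi(c_j)}D_j^\beta .\tag{3}$$
Gaps are nonnegative, so $U_j\le\Phi(c_j)$. Hence $c_j\ge\Phi^{-1}(U_j)$ and $D_0\le\dots\le D_K=1$. For $j>j_0$ we have $U_j\in[0.4,0.6]$ and $W_j\in[1/2,2]$.

The next lemma shows that $R_j$ is the width of $\pi_j$.

**Lemma 3.** *(a) For $y\le R_j/C$ we have $h_j(y)\ge e^{-Cy/R_j}$. For $x\ge0$ we have $\pi_j((xR_j,\infty))\le Ce^{-x/C}$.*

*(b) If $U_j\le u<1$, then $c_j\le C_u(1+R_j)$.*

*(c) We have $c_j^+\ge U_j^{1/\beta}R_j/C-C$. If $F(x)=x^\beta$, then $c_j^+\ge U_j^{1/\beta}R_j-C$.*

*Proof.* The function $h_j$ is nonincreasing and log-concave, with $h_j(0)=1$. Let $\varrho=\sup\{y:h_j(y)\ge1/e\}\le1/\sigma_j$. Concavity gives $h_j(y)\ge e^{-y/\varrho}$ for $y<\varrho$ and $h_j(y)\le e^{-y/\varrho}$ for $y>\varrho$. Also, $F_j(y)\le Cy^\beta$ for all $y$, and $F_j(y)\ge y^\beta/C$ for $y\le1/\sigma_j$. Hence $\varrho/C\le R_j\le C\varrho$, and (a) follows.

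Let $y\sim\pi_j$ and $\xi\sim N(0,1)$ be independent. Part (b) follows from (a) and the identity $1-U_j=\mathbb P(y+\xi>c_j)$. For (c), use $h_j\le1$ to get
$$U_jR_j^\beta\le\int\Phi(c_j-y)\,dF_j(y)=\mathbb EF_j\big((c_j-\xi)^+\big)\le C(c_j^++C)^\beta .$$
The leading constant is $1$ when $F(x)=x^\beta$. ∎

**Lemma 4.** *If $\omega<1$ and $j_0\le j\le K$, then $A_j\le C\big(1+\omega^{-j}/(n\sigma^\beta)\big)$.*

*Proof.* For $i>j_0$, Lemma 3(c) gives $c_i\ge A_i^{1/\beta}/C-C$. Choose a constant $A^*$ such that $A_i\ge A^*$ implies $\Phi(c_i)\ge\sqrt\omega$, and hence $A_{i-1}\le\sqrt\omega A_i$. In every case $A_{i-1}\le3A_i$, because $\Phi(c_i)\ge0.4$. So if $A_i<A^*$ for some $i\in(j,K]$, then $A_j\le3A^*$.

Otherwise $A_{j+k}\ge A^*\omega^{-(k-1)/2}$ for $1\le k\le K-j$. Then $\sum_{i>j}\bar\Phi(c_i)\le C$, so $s_{j+1}\ge1/C$. The definition of $A_j$ now gives $A_j\le C\omega^{-j}/(n\sigma^\beta)$. ∎

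Finally, $\psi=\varphi/\Phi$ satisfies $-1<\psi'<0$ and $\psi(0)<1$. Hence
$$0\le\ln\Phi(c)-\ln\Phi(c-v)\le v(1+c^-+v)\qquad\text{for }v\ge0.\tag{4}$$

### B.3 Proof of Theorem 1

**Step 1: the threshold map.** For a bounded sequence $b=(b_i)_{i\ge1}$, let
$$H_b(y)=\prod_{i\ge1}\frac{\Phi(b_i-r^{-i}y)}{\Phi(b_i)} .$$
Write $\mathbb E_b$ for expectation under the density proportional to $y^{\beta-1}H_b(y)$. Define $\Psi(b,u)$ by $\mathbb E_b\Phi(\Psi-y)=u$. The system (2) then reads $c_j=\Psi((c_{j+i})_{i\ge1},U_j)$.

The function
$$g_i(y)=\partial_{b_i}\ln H_b(y)=\psi(b_i-r^{-i}y)-\psi(b_i)$$
is increasing and lies in $[0,r^{-i}y]$. The first factor of $H_b$ gives a Gaussian envelope, locally uniformly in $b$. We may therefore differentiate under the integral along any segment of bounded sequences, and
$$\frac{\partial\Psi}{\partial b_i}=-\frac{\mathrm{Cov}_b\big(\Phi(\Psi-y),\,g_i(y)\big)}{\mathbb E_b\,\varphi(\Psi-y)}\ge0 .$$
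The sign holds because one function decreases in $y$ and the other increases. By dominated convergence, $\Psi$ and $\Lambda(b,u)=\sum_i\partial\Psi/\partial b_i$ are continuous for the supremum norm.

For the constant sequence $b\equiv c$, we have $\Phi(c-y)H_c(y)=\Phi(c)H_c(ry)$. A change of variables gives
$$\mathbb E_c\Phi(c-y)=r^{-\beta}\Phi(c)=\frac{\Phi(c)}{2\omega}.\tag{5}$$
So $\Psi(c,\frac12)$ is less than $c$ for $c>c^*$, equal to $c$ at $c^*$, and greater than $c$ for $c<c^*$.

Put $P(\theta,c)=\mathbb E_c\Phi(\theta-y)$. Differentiating (5) gives $\partial_\theta P+\partial_cP>0$ at $(c^*,c^*)$. Since $\partial_\theta P>0$,
$$\Lambda(c^*,\tfrac12)=-\partial_cP/\partial_\theta P<1.\tag{6}$$

**Step 2: uniqueness.** Fix $U$. Let $(c_j)$ be a bounded solution of (2), and let $\bar c=\limsup_jc_j$. For every $\eta>0$, monotonicity gives $c_j\le\Psi(\bar c+\eta,U_j)$ for large $j$. Letting $j\to\infty$ and then $\eta\to0$ gives $\bar c\le\Psi(\bar c,\frac12)$, so $\bar c\le c^*$. The same argument gives $\liminf_jc_j\ge c^*$. Thus $c_j\to c^*$.

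Let $(c_j')$ be another bounded solution. By (6) and the mean value theorem, there are $j_1$ and $\rho<1$ such that
$$|c_j-c_j'|\le\rho\sup_{i>j}|c_i-c_i'|\qquad\text{for all }j\ge j_1 .$$
The solutions therefore agree for $j\ge j_1$. The recursion then makes them agree for all $j$.

**Step 3: existence and convergence.** Fix $U$ and let $K\to\infty$ with $n\sigma^\beta\to\infty$. For part (a) we may take $t=1$. We mark finite-$K$ quantities with a superscript.

Lemma 4 gives $\limsup_KR_j^K\le C$ for $j\ge j_0$. For $j<j_0$, monotonicity of $D_j$ gives $R_j^K\le r^{j_0}R_{j_0}^K$. By Lemma 3(b) and $c_j^K\ge\Phi^{-1}(\inf U)$, the quantity $\limsup_K|c_j^K|$ is bounded uniformly in $j$. So every subsequence has a further subsequence along which $c_j^K\to c_j$ for all $j$, with $(c_j)$ bounded.

Along it, (4) shows that $h_j^K\to h_j$ uniformly on compact sets. Also $F_j^K(y)\to\lambda y^\beta$, since $\sigma_j\to0$. Lemma 3(a) controls the tails. Thus $\pi_j^K$ converges weakly to the law $\pi_j$ with density proportional to $y^{\beta-1}h_j(y)$, and (1) passes to the limit as (2).

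This proves (a). By uniqueness, the whole sequence converges. Since $\pi_0^K$ is the conditional law of $\Delta_J/\sigma$, averaging over $U$ gives convergence in distribution. For later use, the same bounds show that the limit satisfies
$$|c_j|\le C\quad\text{for all }j>j_0.\tag{7}$$

**Step 4: moments.** Lemma 3(a) gives $\mathbb E[(\Delta_J/\sigma)^k\mid U]\le C_k(R_0^K)^k$. Suppose $n\sigma^\beta\ge1$. If $j_0\le K$, then Lemma 4 gives
$$(R_0^K)^\beta\le r^{\beta j_0}(R_{j_0}^K)^\beta\le Cr^{\beta j_0}\omega^{-j_0}=C2^{j_0}.$$
If $j_0>K$, then $(R_0^K)^\beta\le\sigma^{-\beta}\le n\le2^{j_0}$. By Lemma 2, all moments of $2^{j_0}$ are finite. Every power of $\Delta_J/\sigma$ is therefore uniformly integrable. ∎

### B.4 Proof of Corollary 1

Generate each arm from a uniform variable $V$. In the reservoir model its gap is $V^\alpha$, and in the finite instance it is arm $\lceil NV\rceil$. The two gaps differ by at most $\zeta=CN^{-\min(\alpha,1)}$.

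Given the uniform variables, the Kullback–Leibler divergence between the two runs is $O(T\zeta^2)$. This tends to zero because $N\ge T$ and $\alpha>1/2$. By Pinsker's inequality, the runs can be coupled to return the same member of the bracket with probability $1-o(1)$. Finally, $\zeta=o(T^{-1/2})=o(\sigma)$. ∎

### B.5 Proof of Theorem 2

We work with the solution of (2), in units where $\sigma=1$ and $\sigma_j=r^j$. Let $\theta_j=\sigma_jc_j$, and let $\nu_j$ be the law of $\sigma_jy$ under $\pi_j$. Then (1) holds for all $j\ge1$, and $Z$ has conditional law $\nu_0$. By (4) and (7),
$$\text{on }\{j_0\le L\},\quad\pi_L\text{ has density at least }C^{-1}y^{\beta-1}e^{-Cy^2}.\tag{8}$$

**Step 1: upper bound on the tail.** Fix $k\ge3$. Let $a_1,\dots,a_k$ be the probability vector proportional to $(i-1)2^{-i}$, and put
$$m=\sum_iia_i,\qquad v=1+\sum_ia_i^2\gamma^i .$$
Given $U$, draw $X\sim\nu_{j+k}$ and set $Y_i=X+\sigma_i\xi_i$ with independent standard normal $\xi_i$. The contrast $Y_j-\sum_ia_iY_{j+i}$ does not involve $X$ and has law $N(0,v\gamma^j)$. By (1),
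$$(1-U_j)\prod_{i=1}^kU_{j+i}=\mathbb P\big(Y_j>\theta_j,\ Y_{j+i}\le\theta_{j+i}\text{ for }1\le i\le k\ \big|\ U\big)\le\exp\Big(-\frac{\big((\theta_j-\sum_ia_i\theta_{j+i})^+\big)^2}{2v\gamma^j}\Big).$$

Split $G_j=G_j'+G_j''$, where $G_j'=G_j\mathbf 1\{U_j>1/2\}$. Then
$$-\ln(1-U_j)\le2^{1-j}G_j'+\ln4,\qquad-\ln U_j\le2^{1-j}G_j''+\ln4 .$$
With $b_j=G_j'+\sum_{i=1}^k2^{-i}G_{j+i}''$, we obtain
$$\theta_j\le\sum_ia_i\theta_{j+i}+2\sqrt{v(\gamma/2)^jb_j}+C_k\sigma_j .\tag{9}$$
Note that $\sum_{j\le L}b_j\le S:=\sum_{j\le L+k}G_j$.

Let $u_j$ be the probability that a random walk started at $1$, with step law $(a_i)$, visits $j$. Since $a_2,a_3>0$, the renewal theorem (Feller, 1968, Chapter XIII) gives $u_j\to1/m$. Iterate (9) from $j=1$ until the index exceeds $L$. On $\{j_0\le L\}$, (7) and the Cauchy–Schwarz inequality give
$$\theta_1\le C_k\sigma_L+2\sqrt{vQ_LS},\qquad Q_L=\sum_{j\le L}u_j^2(\gamma/2)^j .$$
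By (1), we also have $\mathbb P(Z>\theta_1+x)\le\mathbb E[1/U_1]\,\bar\Phi(x/r)=2\bar\Phi(x/r)$.

Fix $q\in(0,1)$ and $\eta\in(0,1/4]$. Whenever $C_k\sigma_L\le\eta z$, Lemma 2 and Markov's inequality for $e^{qS}$ yield
$$\mathbb P(Z>z)\le Ce^{-2^L/C}+2\bar\Phi(\eta z/r)+C_q^{L+k}\exp\Big(-\frac{q(1-2\eta)^2z^2}{4vQ_L}\Big).\tag{10}$$

For $\gamma\ne2$, take the largest permitted $L$. Then $2^L=\Theta(z^{2/\log_2\gamma})$. Moreover, $Q_L=O(1)$ if $\gamma<2$, and $Q_L=O(z^22^{-L})$ if $\gamma>2$. In both cases (10) gives the claimed order.

For $\gamma=2$, take $2^L=\Theta(z^2/\sqrt{\ln z})$. Then $\sigma_L=o(z)$ and $Q_L\sim2\log_2(z)/m^2$, and the first two terms of (10) are negligible. Letting $q\to1$ and $\eta\to0$ gives
$$\liminf_{z\to\infty}\frac{-\ln\mathbb P(Z>z)}{z^2/(2\log_2z)}\ge\frac{m^2}{4v}.$$
We have $\sum_{i\ge1}(i-1)2^{-i}=1$ and $\sum_{i\ge1}(i-1)^22^{-i}=3$. So $m\to4$ and $v\to4$ as $k\to\infty$, and the right side tends to $1$.

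**Step 2: lower bound for $\gamma\ne2$.** The event $\{j_0=0\}$ has positive probability, since the $U_j$ are independent with positive densities and $\sum_j|\ln(2U_j)|$ converges almost surely. Thus (8) with $L=0$ gives $\mathbb P(Z>z)\ge e^{-Cz^2}$ for $z\ge1$. This settles $\gamma<2$.

For $\gamma>2$, take the smallest $L$ with $r^L\ge z$. In a finite run, if all $2^L$ arms entering stage $L$ have gap above $\sigma_L$, then so does the returned arm. Apply Lemma 1, let $K\to\infty$, and use (8):
$$\mathbb P(Z>z)\ge\mathbb E\big[\pi_L((1,\infty))^{2^L}\big]\ge\mathbb P(j_0\le L)\,e^{-C2^L}.$$
Here $2^L=\Theta(z^{2/\log_2\gamma})$, as required.

**Step 3: lower bound for $\gamma=2$.** We force the thresholds above a sequence that rises by $d$ at each stage. Take $2^L=\Theta(z^2/\ln^2z)$, and put $d=z/L$ and $x_j=(L+1-j)d$. For $0\le j\le L$, let $I_j=[x_{j+1},x_{j+1}+\sigma_j]$.

Suppose that $j_0\le L$ and that $\theta_i\ge x_i$ for all $j<i\le L$. By (1) and (8),
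$$\nu_j(I_j)\ge\nu_L(I_j)\prod_{i=1}^{L-j}\bar\Phi\Big(\frac{(i-1)d}{\sigma_{j+i}}+1\Big),\qquad\ln\nu_L(I_j)\ge-C(L-j+1)-C(L-j)^22^{-L}d^2 .$$
For $\eta>0$ and $y\ge0$, we have $\ln\bar\Phi(y+1)\ge-(1+\eta)y^2/2-C_\eta$. Since $1+\sum_{i\ge1}(i-1)^22^{-i}=4$, it follows that
$$\nu_j(I_j)\,\bar\Phi(d/\sigma_j)\ge p_j:=\exp\Big(-(1+\eta)2^{1-j}d^2-C_\eta(L-j+1)-C(L-j)^22^{-L}d^2\Big).$$

For $j\ge1$, this shows that an empirical gap in stage $j$ exceeds $x_j$ with probability at least $p_j$. It exceeds $\theta_j$ with probability $1-U_j$. Hence $1-U_j\le p_j$ implies $\theta_j\ge x_j$. For $j=0$, the display gives $\nu_0([z,\infty))\ge p_0$.

The variable $1-U_j$ is distributed as the $2^{j-1}$-th smallest of $2^j$ uniform variables, so $\mathbb P(1-U_j\le p_j)\ge p_j^{2^{j-1}}$. Downward induction on $j$ and independence give
$$\mathbb P(Z\ge z)\ge\mathbb P(j_0\le L)\,p_0\prod_{j=1}^Lp_j^{2^{j-1}}\ge\exp\big(-(1+\eta)Ld^2-C_\eta(2^L+d^2)\big).$$
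Here $Ld^2\sim z^2/(2\log_2z)$ and $2^L+d^2=O(z^2/\ln^2z)$. Let $\eta\to0$.

**Step 4: small $z$.** Let $I=\int_0^\infty y^{\beta-1}h_0(y)\,dy$. By monotone convergence, $\mathbb P(Z\le z)/z^\beta\to\mathbb E[1/(\beta I)]>0$.

Put $X=1+\sum_ir^{-i}|\Phi^{-1}(U_i)|$. By (4) and $c_i\ge\Phi^{-1}(U_i)$, we have $h_0(y)\ge e^{-CXy}$ on $[0,1]$. Thus $1/I\le CX^\beta$. Since $\Phi^{-1}(U_i)^2\le2G_i+2\ln4$, Lemma 2 shows that all moments of $X$ are finite. So the limit is finite. ∎

## C The Transition at $\alpha=1/2$

We return to the finite-$K$ notation of Appendix B.2, with $F(x)=x^\beta$ and $\gamma=2$.

### C.1 Wide populations have a sharp edge

**Lemma 5.** *Fix $U$, and consider any sequence of triples $(K,t,j)$ along which $R_j\to\infty$. Then $\pi_j([0,xR_j])\to x^\beta$ for every $x\in[0,1]$. If $j\ge1$, then also $c_j\sim U_j^{1/\beta}R_j$.*

*Proof.* Fix $x<1$ and an integer $k$. For $j<i\le\min(j+k,K)$ we have $R_i\ge r^{-k}R_j\to\infty$. Lemma 3(c) gives $c_i\ge U_i^{1/\beta}R_i-C\to\infty$, so (3) gives $D_{i-1}\sim U_i^{1/\beta}D_i$. Therefore
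$$c_i-\frac{xD_j}{\sigma_i}\ge c_i-\frac{xD_{i-1}}{\sigma_i}\ge(1-x-o(1))\,U_i^{1/\beta}R_i\to\infty .$$
So the first $k$ factors of $h_j(xR_j)$ tend to $1$. The indicator in $h_j(xR_j)$ equals $1$, because $D_j\le1$.

If further factors remain, their product is $h_{j+k}(xR_{j+k}D_j/D_{j+k})$, and $D_j/D_{j+k}\le(\sup U)^{k/\beta}+o(1)$. For large $k$, Lemma 3(a) bounds this product below by $\exp(-C(\sup U)^{k/\beta}-o(1))$. Letting $k\to\infty$ shows that $h_j(xR_j)\to1$.

Since $\pi_j=R_j^{-\beta}h_j\,dF_j$ and $F_j(y)=y^\beta$ on $[0,R_j]$, the first claim follows. The second holds because $c_j$ is the $U_j$-quantile of $y+\xi$, where $y\sim\pi_j$ and the standard normal $\xi$ is negligible on the scale $R_j$. ∎

### C.2 Proof of Theorem 3

It suffices to prove two statements.

- **(A)** Almost surely, $R_0\to\infty$ and $ns_1/M\to1$.
- **(B)** For all $K$ beyond a deterministic value, $ns_{j_0+1}\ge M/C$ whenever $j_0\le K$.

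To see this, note that the product of independent $\mathrm{Beta}(a,b)$ and $\mathrm{Beta}(a+b,b')$ variables is $\mathrm{Beta}(a,b+b')$. So $W_1/n=\prod_{j\le K}U_j\sim\mathrm{Beta}(2,n-1)$, and the almost sure limit $W$ of $W_1$ has the $\mathrm{Gamma}(2,1)$ law. By (3) and (A),
$$MD_0^\beta=\frac{M}{ns_1}W_1\to W .$$
By Lemma 5, $(\Delta_J/D_0)^\beta$ is asymptotically uniform on $[0,1]$ given $U$. The product of $W$ and an independent uniform variable is standard exponential, which gives the limit law.

For the moments, (B) gives $MD_0^\beta\le MD_{j_0}^\beta\le C2^{j_0}$ when $j_0\le K$. When $j_0>K$, we have $MD_0^\beta\le n\le2^{j_0}$. Lemmas 2 and 3(a) then give uniform integrability.

**Cases 1 and 2.** We have
$$A_j\ge\bar A_j:=\frac{\omega^{-j}}{n\sigma^\beta}=t^{\beta/2}\omega^{K-j}.$$
This is a geometric sequence with ratio different from $1$. Its minimum over $0\le j\le K$ is at least $1$ for large $K$, and $\bar A_0\to\infty$. Hence $R_0\to\infty$. Lemma 3(c) gives
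$$c_j^+\ge(W_j\bar A_j/2)^{1/\beta}-C .\tag{11}$$
It follows that $\sum_{j>j_0}\bar\Phi(c_j)\le C$. Since $\Phi(c_j)\ge0.4$ for $j>j_0$, this proves (B).

Now fix $U$, so that $W_j$ is bounded away from zero uniformly in $j$ and $K$. In case 1, $\min_j\bar A_j\to\infty$, and (11) gives $s_1\to1$. In case 2, continuity of the recursion (1) gives $c_{K-k}\to\bar c_k$ for each fixed $k$. By (11), $\sum_{k>k_0}\bar\Phi(c_{K-k})$ tends to zero as $k_0\to\infty$, uniformly in $K$. So $s_1\to p\in(0,1)$. This proves (A).

**Case 3.** Here $\omega=1$, so
$$A_K=t,\qquad A_{j-1}=\frac{A_j}{\Phi(c_j)},\qquad A_j=\frac{t}{s_{j+1}},\qquad c_j^+\ge\sqrt{W_jA_j/2}-C .$$
Since $T=Knt$, statement (A) follows once we show $A_0\sim\max(t,4\ln K)$. Fix $U$ and a small $\eta>0$. Choose $j_1$ such that $|W_j-1|\le\eta/100$ whenever $j_1<j\le K$.

*Upper bound.* Let $Q=\max(t,(4+\eta)\ln K)$. For large $K$, if $A_j\ge Q$ and $j>j_1$, then $c_j\ge\sqrt{(2+\eta/4)\ln K}$, so $\bar\Phi(c_j)\le K^{-1-\eta/8}$. If $A_j\ge Q$ and $j\le j_1$, then $\bar\Phi(c_j)=o(1)$. All steps that start at or above $Q$ therefore multiply $A$ by $1+o(1)$ in total.

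A step that crosses $Q$ starts from $A_j\ge Q\inf U\to\infty$, so it too multiplies $A$ by $1+o(1)$. Hence $A_0\le(1+o(1))Q$.

*Lower bound.* Clearly $A_0\ge t$. Suppose that $A_0\le(4-\eta)\ln K$ along a subsequence. Then every $A_j$ obeys the same bound. We claim that for large $K$,
$$c_j\le\sqrt{(2-\eta/4)\ln K}\qquad\text{for all }j>j_1 .$$
Along a sequence of exceptions, Lemma 3(b) would force $R_j\to\infty$. Lemma 5 would then give $c_j^2\sim W_jA_j/2\le(2-\eta/3)\ln K$, which is impossible. The claim gives
$$\ln A_0\ge\sum_{j>j_1}\bar\Phi(c_j)\ge(K-j_1)K^{-1+\eta/10}$$
for large $K$. This contradicts $A_0\le4\ln K$ and proves (A).

*Proof of (B).* Repeat the upper bound argument over $j>j_0$, with $Q=\max(t,16\ln K)$. For these $j$ we have $W_j\ge1/2$, so $A_j\ge Q$ implies $\bar\Phi(c_j)\le1/K$ once $K$ exceeds a deterministic value. The step that crosses $Q$ multiplies $A$ by at most $1/0.4$. Hence $A_{j_0}\le CQ$, and $ns_{j_0+1}=nt/A_{j_0}\ge M/C$. ∎
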